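# Exact Radius of Robust Feasibility Formulas without Interiority for Classes of SOS-Convex Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goberna, Jeyakumar, Li and Linh expressed the radius of robust feasibility of an SOS-convex program by a semidefinite program (SDP), assuming that only the affine coefficients are uncertain and that they range over a ball. We prove that the radius is the value of one SDP of polynomial size, with coefficients affine in the data, for any mixture of four classes of constraints:

- scalar inequalities affine in a parameter that ranges over any spectrahedral shadow containing the origin;
- scalar inequalities quadratic in a parameter that ranges over a ball;
- matrix inequalities affine in a parameter that ranges over a polytope containing the origin and given by its vertices;
- matrix inequalities polynomial in a parameter that ranges over a symmetric interval.

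The perturbed constraints must remain SOS-convex. No interiority condition, constraint qualification or attainment is needed. The proof shows that every generalized eigenvalue problem with a positive semidefinite, possibly singular, denominator reduces exactly to one SDP of polynomial size. This SDP is degenerate, and we make no claim about its numerical efficiency.

**Keywords.** Robust optimization. Radius of robust feasibility. Polynomial matrix inequalities. Generalized eigenvalue problems. Semidefinite programming.

## 1 Introduction

A robust counterpart is useful only while it has a feasible point. The radius of robust feasibility measures how far the uncertainty sets can be inflated before the last such point disappears. Goberna, Jeyakumar, Li and Linh [10, Theorem 3.1] computed it by an SDP for SOS-convex constraints whose affine coefficients vary in a common Euclidean ball. They asked for tractable formulas when the non-affine data are also uncertain, and for other uncertainty sets, such as flat ellipsoids and polytopes.

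Later work treated spectrahedral uncertainty in linear programs [5] and more general compact convex uncertainty sets in convex programs [4, 14]; see the survey [11]. For general conic constraints under ball uncertainty, [9, 21] give lower and upper bounds, together with exact formulas in special cases. Liers, Schewe and Thürauf [15] allow linear constraints to have different, possibly lower-dimensional, uncertainty sets. They compute the radius by fractional programming and binary search.

Suppose that the constraints are scalar and affine in the parameter, and that every worst-case perturbation is positive and finite. The radius is then the value of a generalized fractional program [6]. Our concern is mainly with what lies outside this regime. With flat or one-sided uncertainty sets, denominators can vanish and the radius can jump (Example 4.1). Matrix constraints lead to generalized eigenvalue problems, which are quasiconvex and are usually solved by iterative approximation [3, 16]. We know of no earlier exact SDP formula covering these situations.

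In this paper we give such a formula for the four classes in the abstract, provided the perturbed constraints are SOS-convex (Theorem 4.2). It rests on two results.

1. The value of a generalized eigenvalue problem with positive semidefinite denominator of order $k$ is $0$, $+\infty$, or an eigenvalue obtained from one of at most $k(k+1)/2$ linear matrix inequalities (Theorem 3.1).
2. A sequence of SDPs, each with coefficients computed from the solutions of its predecessors, can be merged into one SDP at polynomial cost (Lemma 4.1).

Several ingredients are borrowed. We use Ramana's exact dual [19] throughout. The cones of Section 3 are matrix versions of the technology and price cones of von Neumann's growth model, whose reducible case was studied in [12]. Our dimension reductions follow the idea of facial reduction [2]. Kronecker products of constraints were used for relaxations in [1]. Lemma 4.1 is in the spirit of the simulation of arithmetic circuits by SDPs due to Tarasov and Vyalyi [20].

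Section 2 reduces the radius to a generalized eigenvalue problem. Section 3 solves that problem in finitely many steps. Section 4 derives the SDP formula and its consequences.

**Notations:** $S^k$ is the space of real symmetric matrices of order $k$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The span of the Kronecker products of two such matrices is $S^k\otimes S^k\subset S^{k^2}$. A finite system of linear matrix inequalities and linear equations is regarded as one linear matrix inequality (LMI). Its solution set is a *spectrahedron*. A coordinate projection of a spectrahedron is a *spectrahedral shadow*, and is always given by the corresponding LMI. A polynomial $g$ is *SOS-convex* if $g(x)-g(y)-\nabla g(y)^T(x-y)$ is a sum of squares in $(x,y)$.

## 2 Uncertain SOS-Convex Matrix Constraints

Let $J=\{1,\dots,q\}$. For $j\in J$, let $G_j(x,u)$ be a symmetric matrix of polynomials in $(x,u)$, of degree at most $2m$ in $x\in\mathbb R^n$, where $m\ge1$. Let $\mathcal U_j$ be a convex set containing the origin, and let $\bar\alpha_j\ge0$. The robust feasible set at level $t\ge0$ is

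$$F_t=\{x\in\mathbb R^n: G_j(x,u)\preceq0\ \ \forall u\in(\bar\alpha_j+t)\mathcal U_j,\ j\in J\}.$$

**Definition 2.1 (Radius of robust feasibility)** The radius is $\rho=\sup\{t\ge0:F_t\neq\emptyset\}\in[0,+\infty]$, with $\sup\emptyset=0$.

The sets $s\,\mathcal U_j$ increase with $s\geq 0$, so this agrees with [10, Definition 2.1]. We assume that each constraint belongs to one of the following classes.

- **(I)** $G_j$ is scalar and affine in $u$, and $\mathcal U_j$ is a spectrahedral shadow.
- **(II)** $G_j$ is scalar and quadratic in $u$, and $\mathcal U_j$ is a Euclidean unit ball.
- **(III)** $G_j$ is affine in $u$, and $\mathcal U_j$ is the convex hull of a given finite list of points.
- **(IV)** $G_j$ has any degree in the scalar $u$, and $\mathcal U_j=[-1,1]$.

In class (I), the set $\mathcal U_j$ need not be closed, bounded or full-dimensional. Constraints without uncertainty are obtained by taking $\mathcal U_j=\{0\}$.

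The *format* of an instance consists of its classes, dimensions and degree bounds. Its *data* $\theta$ consist of the numbers $\bar\alpha_j$, the descriptions of the sets $\mathcal U_j$, and all coefficients of the $G_j$, including zero ones. Its *size* is the length of $\theta$.

For $T\in(0,+\infty]$, our convexity hypothesis is the following; compare the matrix notion in [17].

**(C$_T$)** The polynomial $v^TG_j(\cdot,u)v$ is SOS-convex for every $j\in J$, every vector $v$, and every $u\in(\bar\alpha_j+t)\mathcal U_j$ with $0\le t<T$.

A finite $T$ accommodates perturbations of either sign that eventually destroy convexity.

We need the following exact Farkas lemma. It restates Ramana's duality theorem, with the chain of auxiliary matrices lengthened by zeros.

**Lemma 2.1** ([19]) *Let $L_0,\dots,L_N\in S^r$, and suppose that $L_0+\sum_i\xi_iL_i\succeq0$ is consistent. Put $\nu=N+r$ and $W_0=0$. Then $c_0+\sum_ic_i\xi_i\ge0$ for all solutions $\xi$ if and only if there are $S_0,\dots,S_\nu\in S^r$ and $W_1,\dots,W_\nu\in\mathbb R^{r\times r}$ with*

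$$\langle L_i,S_h+W_{h-1}\rangle=0,\qquad \begin{pmatrix}I&W_h^T\\ W_h&S_h\end{pmatrix}\succeq0\qquad(0\le i\le N,\ 1\le h\le\nu),$$

$$S_0\succeq0,\qquad \langle L_0,S_0+W_\nu\rangle\le c_0,\qquad \langle L_i,S_0+W_\nu\rangle=c_i\quad(1\le i\le N).$$

Thus the affine functions that are nonnegative on a nonempty spectrahedral shadow form a spectrahedral shadow of polynomial size. The coefficients of its description are affine in the original ones.

**Definition 2.2 (Monotone pencil)** A *monotone pencil* is a triple of affine maps $A,B:\mathbb R^N\to S^k$ and $C:\mathbb R^N\to S^r$, together with the sets

$$X=\{\xi:A(\xi)\succeq0,\ B(\xi)\succeq0,\ C(\xi)\succeq0\},\qquad X_t=\{\xi\in X:A(\xi)\succeq tB(\xi)\}.$$

Its *threshold* is $t^*=\sup\{t\ge0:X_t\ne\emptyset\}$, with $\sup\emptyset=0$.

Finding $t^*$ is a generalized eigenvalue problem in which $B(\xi)$ may be singular and $X$ may be unbounded.

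**Lemma 2.2** *To each instance with constraints of classes (I)–(IV) one can associate, in polynomially many arithmetic operations, a monotone pencil with the following property. If (C$_T$) holds, then $F_t$ is a coordinate projection of $X_t$ for $0<t<T$. In particular, $\min\{\rho,T\}=\min\{t^*,T\}$.*

**Proof.** Consider the linear functionals $\ell$ on polynomials in $x$ of degree at most $2m$ such that $\ell(1)=1$ and $\ell(p^2)\ge0$ whenever $\deg p\le m$. They form a spectrahedron containing all point evaluations. Put $x_\ell=(\ell(x_1),\dots,\ell(x_n))$. An SOS-convex $g$ of degree at most $2m$ satisfies Lasserre's Jensen inequality [13]:

$$\ell(g)-g(x_\ell)=\ell\big(g-g(x_\ell)-\nabla g(x_\ell)^T(\cdot-x_\ell)\big)\ge0.$$

Put $\Phi_j(u)=-\ell(G_j(\cdot,u))$, and apply this inequality to $v^TG_j(\cdot,u)v$. For $t<T$, it shows that $F_t$ consists of the points $x_\ell$ for which

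$$\Phi_j(u)\succeq0\quad\forall u\in(\bar\alpha_j+t)\mathcal U_j,\ j\in J.\tag{1}$$

The coefficients of $\Phi_j$ are linear in $\ell$. Fix $j$, drop this index, and put $s=\bar\alpha+t>0$.

*Classes (I) and (III).* Condition (1) holds if and only if some $E\succeq0$ satisfies

$$\Phi(0)\succeq sE,\qquad E+\Phi(u)-\Phi(0)\succeq0\quad\forall u\in\mathcal U.$$

For necessity take $E=\Phi(0)/s$. For sufficiency note that $\Phi(su)\succeq s(E+\Phi(u)-\Phi(0))$. The condition on $\mathcal U$ is expressed by an LMI independent of $s$. In class (I) this follows from Lemma 2.1, and in class (III) it suffices to check the listed points.

*Class (II).* By the S-lemma [18], (1) holds if and only if $\Phi(u)-\lambda(s^2-\|u\|^2)$ is nonnegative everywhere for some $\lambda\ge0$. Equivalently, there are $\lambda,b,c\ge0$ with

$$c\ge sb,\qquad b\ge s\lambda,\qquad \Phi(u)+\lambda\|u\|^2-c\ge0\quad\forall u.$$

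The last condition is an LMI.

*Class (IV).* Let $\deg\Phi\le2e$, with $e\ge1$. An *SOS matrix* is a matrix polynomial of the form $R(u)^TR(u)$. By the matrix Markov–Lukács theorem [7], $\Phi\succeq0$ on $[-s,s]$ if and only if $\Phi=\Sigma_0+(s^2-u^2)\Sigma_1$ for SOS matrices $\Sigma_0,\Sigma_1$ of degrees at most $2e$ and $2e-2$.

Put $\Psi=(1,u,\dots,u^{e-1})^T\otimes I$. Then (1) holds if and only if there are $\Lambda,E,D\succeq0$ with

$$D\succeq sE,\qquad E\succeq s\Lambda,\qquad \Phi+\Psi^T(u^2\Lambda-D)\Psi\ \text{ an SOS matrix}.$$

For necessity write $\Sigma_1=\Psi^T\Lambda\Psi$, and take $E=s\Lambda$ and $D=s^2\Lambda$. Conversely, these conditions give $\Phi\succeq(s^2-u^2)\Psi^T\Lambda\Psi$. The last condition is an LMI in a Gram matrix.

In all cases, $t$ occurs only in inequalities $D'\succeq(\bar\alpha_j+t)E'$ with $E'\succeq0$. Let $A$ and $B$ be block diagonal, with blocks $D'-\bar\alpha_jE'$ and $E'$ respectively. Collect the remaining conditions in $C$. The requirement $A\succeq0$ follows from $A\succeq tB$ and $B\succeq0$, so $F_t$ is a projection of $X_t$. Both families decrease with $t$, which gives the last assertion. $\square$

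## 3 Eigenvalue Formulas for Monotone Pencils

We first study the level at which *strict* feasibility is lost. In the next three lemmas, $X$ is any nonempty spectrahedron, and $A,B$ are affine maps into $S^k$, $k\ge1$, that are positive semidefinite on $X$. Define closed convex cones in $S^k\times S^k$ by

$$\mathcal R=\{(Y,Z):Y,Z\succeq0,\ \langle Z,B(\xi)\rangle\ge\langle Y,A(\xi)\rangle\ \ \forall\xi\in X\},$$

$$\mathcal K=\{(D,E):D,E\succeq0,\ \langle Z,D\rangle\ge\langle Y,E\rangle\ \ \forall(Y,Z)\in\mathcal R\}.$$

Two applications of Lemma 2.1 describe them as spectrahedral shadows of polynomial size.

Call $Y$ a *certificate at level* $t\ge0$ if $\operatorname{tr}Y=1$ and $(Y,tY)\in\mathcal R$. Let $\beta=\beta(X,A,B)$ be the infimum of the levels that have a certificate, with $\inf\emptyset=+\infty$.

**Lemma 3.1** *A level $t\ge0$ has a certificate if and only if $t\ge\beta$. If $0\le t<\beta$, then $A(\xi)\succ tB(\xi)$ for some $\xi\in X$, and $(D_t,tD_t)\in\mathcal K$ for some $D_t\succ0$.*

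**Proof.** A certificate at one level is a certificate at all higher levels. The positive semidefinite matrices of trace one form a compact set, so a finite $\beta$ is attained. This proves the first assertion.

Suppose that the convex set $\{A(\xi)-tB(\xi):\xi\in X\}$ misses the open cone of positive definite matrices. A separating functional, once normalized, is then a certificate at level $t$. Hence for $t<\beta$ there is $\xi\in X$ with $A(\xi)\succ tB(\xi)$.

Put $D_t=B(\xi)+\delta I$, with $\delta>0$ so small that $A(\xi)\succeq tD_t$. For $(Y,Z)\in\mathcal R$,

$$\langle Z,D_t\rangle\ge\langle Z,B(\xi)\rangle\ge\langle Y,A(\xi)\rangle\ge\langle Y,tD_t\rangle.\qquad\square$$

We next couple $\mathcal K$ and $\mathcal R$ in an LMI that does not contain $t$. Let $\mathcal C$ be either cone. In its description, multiply the constant term by a new nonnegative variable. This does not change $\mathcal C$, because the solutions in which that variable vanishes project to recession directions of the closed cone $\mathcal C$. We may therefore write

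$$\mathcal C=\Big\{\sum_hw_hc_h:\ w_h\in\mathbb R,\ \sum_hw_hL_h\succeq0\Big\},\qquad c_h\in S^k\times S^k.$$

With the Kronecker product applied to both components of $c_h$, define

$$\mathcal C^\sharp=\Big\{\sum_hc_h\otimes W_h:\ W_h\in S^k,\ \sum_hL_h\otimes W_h\succeq0\Big\}.$$

This is a spectrahedral shadow of polynomial size. For every $D\succeq0$ it has two properties.

- **(a)** If $c\in\mathcal C$, then $c\otimes D\in\mathcal C^\sharp$.
- **(b)** The contraction $c\otimes W\mapsto\langle W,D\rangle c$ maps $\mathcal C^\sharp$ into $\mathcal C$.

For (a), take $W_h=w_hD$. For (b), use

$$z^T\Big(\sum_h\langle W_h,D\rangle L_h\Big)z=\Big\langle\sum_hL_h\otimes W_h,\ zz^T\otimes D\Big\rangle\ge0.$$

Let $H\mapsto\widetilde H$ interchange the two factors of $S^k\otimes S^k$. The *coupled system* has unknowns $H_0,H_1,H_2\in S^k\otimes S^k$ and reads

$$\begin{pmatrix}H_0&H_1\\H_1&H_2\end{pmatrix}\succeq0,\qquad \operatorname{tr}H_0=1,\qquad (H_1,H_2)\in\mathcal K^\sharp,\qquad(\widetilde H_0,\widetilde H_1)\in\mathcal R^\sharp.\tag{2}$$

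The *eigenvalues of a solution* are the positive eigenvalues of the symmetric definite pencil $(V^TH_1V,\,V^TH_0V)$, where the columns of $V$ form a basis of the range of $H_0$. There are at most $k^2$ of them.

The *marginal* of a solution is the matrix $\Omega\in S^k$ defined by $\langle\Omega,Y\rangle=\langle H_0,Y\otimes I\rangle$ for all $Y\in S^k$. It is positive semidefinite and has trace one.

The following dichotomy is the key step.

**Lemma 3.2** *Suppose that $0<\beta<+\infty$. Then (2) is consistent. For each solution, either $\beta$ is one of its eigenvalues, or $\Omega Y=0$ for every certificate $Y$ at level $\beta$.*

**Proof.** Let $Y$ be a certificate at level $\beta$. Normalize the matrices $D_t$ of Lemma 3.1 to have trace one, and let $D$ be a cluster point as $t\uparrow\beta$. Then $(D,\beta D)\in\mathcal K$. By (a), the matrices $H_i=\beta^iD\otimes Y$ solve (2).

Now take any solution, and suppose that $\Omega Y\ne0$. Then $\langle\Omega,Y\rangle>0$. For $0\le t<\beta$ put $h_i=\langle H_i,Y\otimes D_t\rangle$. Since $D_t\succ0$, we have $h_0>0$.

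Contract $(H_1,H_2)$ with $D_t$. By (b), the result lies in $\mathcal K$. Pairing it with $(Y,\beta Y)\in\mathcal R$ gives $h_2\le\beta h_1$.

Likewise, contracting $(\widetilde H_0,\widetilde H_1)$ with $Y$ gives an element of $\mathcal R$. Pairing it with $(D_t,tD_t)\in\mathcal K$ gives $h_1\ge th_0$.

The matrix $Q=\beta^2H_0-2\beta H_1+H_2$ is positive semidefinite by (2), and

$$\langle Q,Y\otimes D_t\rangle=\beta^2h_0-2\beta h_1+h_2\le\beta^2h_0-\beta h_1\le\beta(\beta-t)h_0.\tag{3}$$

If $\ker Q\subset\ker H_0$, then $Q\succeq cH_0$ for some $c>0$. Inequality (3) would then give $c\le\beta(\beta-t)$ for all $t\in[0,\beta)$, which is impossible. So there is $z$ with $Qz=0$ and $H_0z\neq0$.

The quadratic form of the block matrix in (2) vanishes at $(\beta z,-z)$. This vector therefore lies in its kernel, and $H_1z=\beta H_0z$. Positive semidefiniteness of the same block matrix gives $\ker H_0\subset\ker H_1$. We may thus replace $z$ by its nonzero projection onto the range of $H_0$. Hence $\beta$ is an eigenvalue of the solution. $\square$

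To *solve* an LMI will mean to obtain a flag $\chi$ and a vector $\xi$. If the LMI is consistent, then $\chi=1$ and $\xi$ is its unique solution of least Euclidean norm. Otherwise $\chi=0$ and $\xi=0$. A *polynomial procedure* uses polynomially many exact arithmetic operations and comparisons, and solves polynomially many LMIs of polynomial size. These bounds depend only on the dimensions of the input.

**Lemma 3.3** *A polynomial procedure finds $\beta$ and, when it is finite, a certificate at that level. It solves at most $k$ coupled systems. If $0<\beta<+\infty$, then $\beta$ is an eigenvalue of one of the solutions obtained.*

**Proof.** Start with the list $\{0\}$ and repeat the following step. Solve (2) for the current pair $(A,B)$, and stop if it is inconsistent. Otherwise add the eigenvalues of the solution to the list. Stop if $\ker\Omega=\{0\}$. If not, replace $(A,B)$ by $(P^TAP,P^TBP)$, where the columns of $P$ form a basis of $\ker\Omega$. Since $\Omega\ne0$, the order decreases, so there are at most $k$ steps.

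Suppose that the current pair has $0<\beta<+\infty$ and that the step does not list $\beta$. By Lemma 3.2, system (2) is consistent, and a certificate $Y$ at level $\beta$ has its range in $\ker\Omega$. Hence the loop continues, and $Y=PY'P^T$ for some nonzero $Y'\succeq0$. After normalization, $Y'$ is a certificate for the new pair at level $\beta$. Conversely, any certificate $Y''$ for the new pair gives one for the old pair at the same level, by normalizing $PY''P^T$. The step therefore leaves $\beta$ unchanged.

Since the loop must end, the original $\beta$ is on the list whenever it is finite. For each listed $t$, solve the LMI $\operatorname{tr}Y=1$, $(Y,tY)\in\mathcal R$ for the original pair. By Lemma 3.1, $\beta$ is the least listed $t$ for which this LMI is consistent. If there is no such $t$, then $\beta=+\infty$.

It remains to find the positive eigenvalues of a symmetric pencil $(M_1,M_0)$ with $M_0\succ0$. Solving $\lambda M_0-M_1\succeq0$ returns $\max\{0,\lambda_{\max}\}$. If this is positive, record it, restrict both forms to the $M_0$-orthogonal complement of its eigenspace, and repeat. All the required bases come from Gaussian elimination. $\square$

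The threshold can exceed $\beta$. We reach it by successively removing the subspaces on which $A$ and $B$ are forced to vanish.

**Theorem 3.1 (Eigenvalue formula for the threshold)** *A polynomial procedure finds the threshold of every monotone pencil. It solves at most $k(k+1)/2$ coupled systems. The threshold is $0$, $+\infty$, or an eigenvalue of one of the solutions obtained.*

**Proof.** For a subspace $\mathcal N\subset\mathbb R^k$, consider the spectrahedron

$$X(\mathcal N)=\{\xi\in X:\mathcal N\subset\ker A(\xi)\cap\ker B(\xi)\}.$$

We maintain a subspace $\mathcal N$ and a number $\tau\ge0$ such that

$$\tau\le t^*,\qquad X_t\subset X(\mathcal N)\quad\text{for all }t>\tau.\tag{4}$$

Initially $\mathcal N=\{0\}$ and $\tau=0$.

If $X(\mathcal N)=\emptyset$, then $t^*=\tau$ by (4). If $X(\mathcal N)\ne\emptyset$ and $\mathcal N=\mathbb R^k$, then $t^*=+\infty$. In the remaining case, let the columns of $P$ form a basis of $\mathcal N^\perp$, and use Lemma 3.3 to find

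$$\beta=\beta\big(X(\mathcal N),P^TAP,P^TBP\big).$$

On $X(\mathcal N)$, the conditions $A-tB\succeq0$ and $P^T(A-tB)P\succeq0$ are equivalent. Lemma 3.1 therefore gives $\beta\le t^*$. If $\beta=+\infty$, we are done.

Otherwise let $Y$ be a certificate at level $\beta$, and put $\widehat Y=PYP^T$. Take $t>\max\{\tau,\beta\}$ and $\xi\in X_t$. Then $\xi\in X(\mathcal N)$, so

$$0\le t\langle\widehat Y,B(\xi)\rangle\le\langle\widehat Y,A(\xi)\rangle\le\beta\langle\widehat Y,B(\xi)\rangle.$$

Both inner products must vanish. Thus $A(\xi)$ and $B(\xi)$ annihilate the range of $\widehat Y$, which is a nonzero subspace of $\mathcal N^\perp$. Add this range to $\mathcal N$, and replace $\tau$ by $\max\{\tau,\beta\}$. This preserves (4).

The dimension of $\mathcal N$ increases in each round. Lemma 3.3 is therefore applied to matrices of strictly decreasing orders, each at most $k$, which gives the count. Every LMI is formed from the original pencil and the current bases, so its size remains polynomial. Finally, $\tau$ is always zero or one of the numbers $\beta$. $\square$

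The next example shows why the eigenvalues have to be tested.

**Example 3.1** Let $X=\mathbb R^2_+$, $A=\operatorname{diag}(\xi_1,\xi_2)$ and $B=\operatorname{diag}(\xi_1+\xi_2,\xi_2/2)$. Then $\beta=1$. Identify an array $(h_{ij})$ with $\frac1{33}\sum h_{ij}\,e_ie_i^T\otimes e_je_j^T$, where $e_1,e_2$ are the unit vectors, and take

$$H_0=\begin{bmatrix}16&16\\0&1\end{bmatrix},\qquad H_1=\begin{bmatrix}16&8\\0&2\end{bmatrix},\qquad H_2=\begin{bmatrix}16&4\\0&4\end{bmatrix}.$$

Corresponding columns of $H_1,H_2$ are the diagonals of $B(\xi),A(\xi)$ at $\xi=(16,0)$ and $\xi=(4,4)$. Corresponding rows $y,z$ of $H_0,H_1$ satisfy $z_1\ge y_1$ and $z_1+z_2/2\ge y_2$, so they give elements of $\mathcal R$. Also, $H_1^2=H_0H_2$ entrywise. By (a), this is a solution of (2). Its eigenvalues are $1/2$, $1$ and $2$, so spurious values occur on both sides of $\beta$.

## 4 Exact Semidefinite Formulas for the Radius

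We now merge the procedure into one program. A *semidefinite circuit* has real inputs $\theta$ and a finite sequence of gates. Each gate solves an LMI whose coefficients are rational affine functions of the inputs and of earlier outputs. The inputs, the flags and the coordinates of the returned vectors are the *values* of the circuit.

Sums, products, quotients and comparisons are gates. For example, the product $ab$ comes from the system $w=b$, $z=aw$, and the test $a\ge0$ is the flag of an LMI of order one. A branch on a flag $\chi$ is the operation $\chi a+(1-\chi)b$.

It follows that the procedure of Theorem 3.1 is a circuit of polynomial size, constructible in polynomial time from $(N,r,k)$. To see this, unroll each loop to its maximal length, and freeze its state once it has stopped. When a step involves a data-dependent pivot or matrix order, perform it for each of the polynomially many possibilities. Then select the correct result by flags, padded with zeros, before the next step. Gates are defined for all inputs, so the discarded branches do no harm.

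**Lemma 4.1** *Given a semidefinite circuit, one can construct in polynomial time an LMI whose coefficients are rational affine functions of $\theta$, with the following properties. It is consistent for every $\theta$. For each value $a$ of the circuit, it has two variables that equal $a$ and $a^2$ in every solution.*

**Proof.** We add constraints successively, preserving consistency. Call a number *stored* if two variables equal this number and its square in every solution of the constraints written so far. An input $\theta_i$ is stored by the equations $a=\theta_i$ and $a'=\theta_ia$. New constraints will involve old variables only through stored pairs.

*Step 1: multiplication by a stored number.* Let $(a,a')$ be a stored pair. The LMI

$$\begin{pmatrix}1&a&w\\a&a'&p\\w&p&\lambda\end{pmatrix}\succeq0\tag{5}$$

has a solution $\lambda$ if and only if $p=aw$. Indeed, since $a'=a^2$, its quadratic form vanishes at $(a,-1,0)$. This vector must lie in the kernel, which gives $p=aw$. Conversely, if $p=aw$, take $\lambda=w^2$.

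Using (5) at most twice for each term, we may therefore impose any LMI whose coefficients are polynomials of degree at most two in stored numbers. Call such an LMI *admissible*.

*Step 2: storing a uniquely determined number.* Suppose that an admissible LMI $M_0+\sum_iw_iM_i\succeq0$ is consistent, and that $w_1=z$ in all its solutions. Impose this LMI together with

$$\lambda^\pm M_0+\sum_iw_i^\pm M_i\succeq0,\qquad\lambda^\pm\ge1,\qquad\lambda^+-\lambda^-=w_1,\qquad z'=w_1^+-w_1^-.$$

The enlarged system is admissible. It is consistent, since we can choose $\lambda^\pm\geq 1$ with difference $z$ and take $w^\pm=\lambda^\pm w$. In any solution, $w^\pm/\lambda^\pm$ solves the original LMI, so $w_1^\pm=\lambda^\pm z$. Hence $z'=z^2$, and $z$ is stored.

*Step 3: the flag of a gate.* Consider a gate with LMI $L_0+\sum_i\xi_iL_i\succeq0$, all earlier values being stored. This LMI is inconsistent if and only if $-\lambda\ge0$ on the nonempty cone

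$$\Big\{(\lambda,\xi):\lambda L_0+\sum_i\xi_iL_i\succeq0\Big\}.$$

Lemma 2.1 thus gives an admissible LMI $L_0'+\sum_h\eta_hL_h'\succeq0$ such that exactly one of the two LMIs is consistent. Now consider

$$0\le\chi\le1,\qquad\chi L_0+\sum_i\xi_iL_i\succeq0,\qquad(1-\chi)L_0'+\sum_h\eta_hL'_h\succeq0.$$

If $\chi>0$, the first LMI is consistent. If $\chi<1$, the second is. So $\chi$ must equal the flag. This value is feasible: take a solution of the consistent LMI and set the variables of the other to zero. Step 2 stores the flag.

*Step 4: the vector of a gate.* With $\chi$ stored, the spectrahedron

$$\Xi=\Big\{(\xi,\gamma):\chi L_0+\sum_i\xi_iL_i\succeq0,\ \begin{pmatrix}I&\xi\\\xi^T&\gamma\end{pmatrix}\succeq0\Big\}$$

is nonempty and has an admissible description. The function $\gamma$ has a unique minimizer on $\Xi$. Its $\xi$-component is the vector returned by the gate, also when $\chi=0$.

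Require that $(\xi,\gamma)\in\Xi$, and that the affine function $(\xi',\gamma')\mapsto\gamma'-\gamma$ be nonnegative on $\Xi$. By Lemma 2.1, these requirements form an admissible, consistent LMI. It forces $(\xi,\gamma)$ to be the minimizer. Step 2 stores each coordinate of $\xi$.

The number of constraints added for a gate is polynomial in the description of that gate. It does not depend on how the earlier values were obtained, because (5) uses only their stored pairs. The total size is therefore polynomial. $\square$

**Theorem 4.1 (The threshold via one SDP)** *Given $(N,r,k)$, one can construct in time polynomial in $N+r+k$ an LMI $M_\theta(t,w)\succeq0$ such that every monotone pencil of these dimensions, with coefficient vector $\theta$, satisfies*

$$t^*=\sup_{t,w}\{t:M_\theta(t,w)\succeq0\}.$$

*The coefficients of $M_\theta$ are rational affine functions of $\theta$. The supremum is attained when it is finite.*

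**Proof.** Let the circuit for Theorem 3.1 return $(a,b)=(1,t^*)$ if $t^*$ is finite, and $(a,b)=(0,0)$ otherwise. Apply Lemma 4.1, and add the constraint $at\le b$ by means of (5). $\square$

We can now state the main result.

**Theorem 4.2 (The radius of robust feasibility via one SDP)** *For each format with constraints of classes (I)–(IV), one can construct an LMI $M_\theta(t,w)\succeq0$ in time polynomial in the size. Its coefficients are rational affine functions of the data $\theta$, and it has the following properties.*

*(i) Every instance of this format that satisfies (C$_\infty$) has*

$$\rho=\sup_{t,w}\{t:M_\theta(t,w)\succeq0\}.\tag{6}$$

*(ii) Under (C$_T$), the two sides of (6) agree after taking their minima with $T$.*

*(iii) Suppose that (C$_T$) holds and $0<\rho<T$. In every solution of the LMI, a designated variable equals $1$ if $F_\rho\ne\emptyset$, and $0$ otherwise. In the first case, $n$ further designated variables form a point of $F_\rho$.*

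**Proof.** Form a circuit that computes the pencil of Lemma 2.2 from $\theta$, and then the pair $(a,b)$ in the proof of Theorem 4.1. Append a gate that solves the LMI defining $X_b$. Apply Lemma 4.1, and add $at\le b$ by means of (5).

The resulting SDP has value $t^*$, so (i) and (ii) follow from Lemma 2.2. In (iii) we have $b=t^*=\rho$, and $F_\rho$ is a coordinate projection of $X_b$. The last gate supplies the required flag and point. $\square$

**Corollary 4.1 (Affine and non-affine uncertainty)** *Consider the robust constraints of [10, Section 2],*

$$\bar g_j(x)+\sum_{l=1}^pv_l\bar g_j^l(x)+a^Tx+b\le0\qquad\forall(v,a,b)\in(\bar\alpha_j+t)(M\times\mathbb B_{n+1}),\ j\in J,$$

*where $\mathbb B_{n+1}$ is the Euclidean unit ball. Suppose that all $\bar g_j$ and $\bar g_j^l$ are SOS-convex, and that $M\subset\mathbb R^p_+$ is a spectrahedral shadow containing $0$. Then (6) holds. It still holds if each constraint has, in place of $M\times\mathbb B_{n+1}$, its own spectrahedral shadow $\mathcal U_j\subset\mathbb R^p_+\times\mathbb R^{n+1}$ containing $0$.*

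**Proof.** The constraints are of class (I). Affine functions are SOS-convex, and so are nonnegative combinations of SOS-convex polynomials. Thus (C$_\infty$) holds. $\square$

The setting of [10, Theorem 3.1] is the case $M=\{0\}$ with all $\bar\alpha_j$ equal. The last assertion of the corollary includes all ellipsoids and polytopes of affine perturbations that contain the origin, whatever their dimension.

The formula also decides exact comparisons, for which approximation by bisection is not enough when two radii coincide.

**Corollary 4.2 (Comparing radii)** *For two rational instances of classes (I)–(IV) that are promised to satisfy (C$_\infty$), deciding whether $\rho_1\ge\rho_2$ is equivalent to semidefinite feasibility under polynomial-time many-one reductions.*

**Proof.** Build a circuit that computes both radii and the flag of the comparison. Apply Lemma 4.1 and require this flag to equal $1$.

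Conversely, regard a given LMI as a constraint of class (III) with $\mathcal U=\{0\}$. Its radius is $+\infty$ if it is consistent, and $0$ otherwise. Compare it with the constraint $u-1\le0$ with $\mathcal U=[-1,1]$, whose radius is $1$. $\square$

The following example shows that flat uncertainty cannot be treated as a limit of the regular case.

**Example 4.1** Consider

$$(3u_1-1)x_1+\varepsilon u_0\le0,\qquad1+(2u_2-1)x_2\le0,\qquad u_0,u_1,u_2\in[-t,t].$$

The second constraint is robustly feasible exactly when $t<1/2$. For $\varepsilon\ne0$, the first is robustly feasible exactly when $t<1/3$. For $\varepsilon=0$, it holds at $x_1=0$ for every $t$. Hence $\rho=1/3$ for $\varepsilon\ne0$, while $\rho=1/2$ for $\varepsilon=0$.

At $\varepsilon=0$, the fractional program over points with positive denominators gives the wrong value:

$$\sup_{x_1x_2\ne0}\ \min\Big\{\frac{x_1}{3|x_1|},\frac{x_2-1}{2|x_2|}\Big\}=\frac13.$$

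To apply Theorem 3.1, take $A=\operatorname{diag}(x_1,x_2-1)$ and $B=\operatorname{diag}(3x_1,2x_2)$. The first round gives $\beta=1/3$ and imposes $x_1=0$. The second gives $\beta=1/2$ and leaves an empty set. The procedure returns $1/2$, although $F_{1/2}=\emptyset$.

**Remark 4.1 (Degeneracy)** The LMI in (6) has no strictly feasible point. No formula of this form, with coefficients continuous in the data, can be strictly feasible for all our instances. Indeed, suppose that $M_\theta(t,w)\succ0$ for some $(t,w)$. By convexity, there are strictly feasible points with value arbitrarily close to the supremum. Each remains feasible for nearby data. The value is therefore lower semicontinuous at $\theta$, whereas the radius in Example 4.1 is not lower semicontinuous at $\varepsilon=0$.

**Remark 4.2 (Scope)** Theorem 4.2 is an exact reduction. It does not give a polynomial-time algorithm in the bit model, where the complexity of exact semidefinite feasibility is not known; see [8] for the hypotheses under which SDPs can be solved approximately in polynomial time. In the setting of [10, Theorem 3.1], the SDP given there is much smaller than ours and remains preferable for computation.

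**Future work:** It would be useful to know when a single coupled system already determines the threshold, and how its eigenvalues behave when (2) is solved only approximately. Another question is whether second-order cone constraints suffice in (6) for linear programs with arbitrary polyhedral uncertainty sets.
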